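# THE AVERAGE-CASE DEPTH OF GRAPH NEURAL NETWORKS FOR SPARSE BINARY LINEAR PROGRAMS IS $\Theta(\epsilon^{-1/3})$ AT THE LEAF-REMOVAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) of depth $\tilde O(\epsilon^{-2})$ are known to $(1+\epsilon)$-approximate most sparse binary linear programs (LPs), whatever their size. We ask how far this depth can be reduced on the same distribution: large uniformly random binary matrices of fixed aspect ratio and mean row weight, with empty columns deleted. The two parameters determine an explicit number $\rho$, and $\rho=1$ is the threshold of leaf removal. For $\rho\le1$ we find the optimal depth up to a constant factor. It is $\Theta(\log(1/\epsilon))$ for fixed $\rho<1$ and $\Theta(\epsilon^{-1/3})$ for $\rho=1$, and one formula describes the crossover. Hence no average-case guarantee valid for all parameters can have depth $o(\epsilon^{-1/3})$. The lower bound allows unlimited width, identifiers and randomness, and holds for the primal and the dual separately. The upper bound is attained by a deterministic anonymous GNN with a constant number of features per node and edge. The case $\rho>1$ remains open.

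## 1 INTRODUCTION

An LP can be written as a bipartite graph of variables and constraints, and a GNN running on this graph can predict its solution. Such networks are expressive enough for the task when they are deep (Chen et al., 2023; Qian et al., 2024). The networks used in practice have few layers.

Anonymous (n.d.) explained part of this gap by an average-case analysis. For sparse binary LPs, the worst-case depth grows with the instance. Their Theorem 3 shows that on a $1-\eta$ fraction of the instances, depth $\tilde O(\epsilon^{-2})$ suffices for a $(1+\epsilon)$-approximation at every size.

How much this explains depends on the true cost of accuracy. If depth $O(\log(1/\epsilon))$ were always enough on average, each further digit would cost only a fixed number of layers. Worst-case lower bounds do not exclude this. A hard gadget of diameter $d$, such as a path, occurs as a component of a random instance with density exponentially small in $d$. Such gadgets therefore yield only a logarithmic bound.

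### 1.1 Our contributions

We show that depth polynomial in $1/\epsilon$ is necessary on average along an explicit curve of parameters. On that curve and on one side of it, we determine the optimal depth up to a constant factor (Theorem 1 and Corollary 1). To our knowledge, neither a superlogarithmic lower bound for this distribution nor the upper bound $O(\epsilon^{-1/3})$ on the curve was known.

**Random Sparse Binary LPs.** Let $\boldsymbol A$ be uniform among the binary $m\times n$ matrices with $\lfloor\beta m\rfloor$ ones, where $m=\lfloor\alpha n\rfloor$ and $n\to\infty$. The primal and dual LPs are
$$\max\{\mathbf 1^T\boldsymbol x\mid \boldsymbol A\boldsymbol x\le\mathbf 1,\ \boldsymbol x\ge0\},\qquad \min\{\mathbf 1^T\boldsymbol y\mid \boldsymbol A^T\boldsymbol y\ge\mathbf 1,\ \boldsymbol y\ge0\}.$$
An empty column would make the primal unbounded, so we delete such columns and set their variables to $0$.

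Put $\lambda=\alpha\beta$. Define $u,v>0$ and $\rho$ by
$$u=\beta e^{-v},\qquad v=\lambda(1-e^{-u}),\qquad \rho=\lambda ue^{-u}.\tag{1}$$
The first two equations have a unique solution by monotonicity. The curve $\rho=1$ is parametrized by $\lambda=e^u/u$ and $\beta=u\exp((e^u-1)/u)$, for $u>0$. It meets every aspect ratio $\alpha$. For square matrices it passes through $\beta\approx2.89$.

**Our Ideas.** Optimal solutions are governed by one bit on each directed edge. At $\rho=1$, a neighborhood of radius $d$ leaves a fraction $\Theta(1/d)$ of these bits unpredictable. Two observations turn this into an error of $\Theta(d^{-3})$.

- Observation 1: A node that receives three unpredictable bits forces a constant expected loss. We construct one optimal solution of the opposite LP that certifies most losses at a constant fraction of these nodes simultaneously.
- Observation 2: Leaf removal becomes faster if some nodes of degree at least three are removed on the strength of predicted bits. After $O(d)$ rounds, all surviving nodes outside a set of density $O(d^{-3})$ have degree two, and there the value $1/2$ loses nothing.

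## 2 Distributed LP algorithms and leaf removal

We first review earlier work and then describe the procedure behind both of our bounds.

### 2.1 Distributed algorithms for LPs

**The Computational Model.** Rows and columns are processors, and row $i$ is adjacent to column $j$ when $A_{ij}=1$. In each round of the LOCAL model, neighbors exchange messages of any length. We allow identifiers, private and shared randomness, and knowledge of $n,\alpha,\beta$. A message-passing GNN of depth $d$ and any width is a $d$-round algorithm in this model. An output is *$(1+\epsilon)$-approximate* if it is feasible and its value is within a factor $1+\epsilon$ of the optimum $\mathrm{opt}(\boldsymbol A)$.

**Worst-Case Results.** On binary instances of bounded degree, Kuhn et al. (2006) use $O(\epsilon^{-4})$ rounds and Li et al. (2024) use $O(\epsilon^{-2})$. Bartal et al. (1997) proved a worst-case lower bound of $\Omega(1/\epsilon)$ for packing and covering, and Kuhn et al. (2016) proved one that grows with the instance. Diakonikolas & Kornowski (2026) study these LPs in an oracle model.

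**Random Instances.** The limits of local algorithms have been studied for independent sets (Gamarnik & Sudan, 2013) and semidefinite programs (Fan & Montanari, 2016). Baranwal (2026) gives a threshold for the value of depth in node classification.

The work closest to ours concerns leaf removal. Karp & Sipser (1981) introduced it for matchings. Lucibello & Ricci-Tersenghi (2013) extended it to random set packing and identified the stability criterion for its success. Takabe & Hukushima (2016) discuss its relation to LP relaxations. We do not claim leaf removal or its threshold as new.

Our Boolean recursion is a game on a random tree (Holroyd & Martin, 2019). Comparing two conditionally independent copies of such a recursion is the method of Aldous & Bandyopadhyay (2005). Martin & Stasiński (2018) applied it to minimax recursions, including the critical case. We need a quantitative version with many copies (Lemma 4). Fixing variables according to beliefs is the idea of guided decimation (Montanari et al., 2007).

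### 2.2 Description of leaf removal with cuts

Algorithm 1 maintains a subgraph of *live* nodes. Degrees refer to this subgraph, and a *leaf* has degree one. An edge is live when both of its ends are.

> **Algorithm 1: Leaf removal with cuts**
>
> Choose rows or columns as the *cut side*. Set $\boldsymbol x=\boldsymbol y=0$ and remove isolated nodes. Each round has three steps, each executed in parallel.
>
> 1. *Cut* a prescribed set of live nodes of the cut side. A cut column is removed. A cut row gets $y=1$ and is removed with all its live columns.
> 2. A row with $h\ge1$ leaf columns gets $y=1$, and these columns get $x=1/h$. The row is removed with all its live columns.
> 3. All rows of degree at most one are removed. A column that thereby loses all its live rows, say $h$ of them, gets $x=1$ and is removed. These rows get $y=1/h$.
>
> *Completion.* A live column gets $x=1/2$ if all its live rows have degree at most two. A live row gets $y=1$ if it has a leaf column, and $y=1/2$ otherwise.

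For the lower bound we also let a run *hold* some nodes of the cut side, from the start until they are cut. Steps 2 and 3 ignore a held node, except that it counts in its neighbors' degrees. In those steps it gets no value, is not removed and is not treated as a leaf. The leaf columns of a held row simply wait.

**Lemma 1.** *Complete a run when no held node remains, and let $H$ be the live graph. Then $\boldsymbol x$ is feasible, and $(\boldsymbol A\boldsymbol x)_i=0$ for every cut row $i$. The vector $\boldsymbol y$ satisfies the constraints of all uncut columns. Moreover,*
$$\sum_i y_i-\sum_jx_j\le\#\{\text{cut rows}\}+\sum_{z\in H:\ \deg z\ne2}(1+\deg z).\tag{2}$$

*Proof.* A column removed while one of its rows stays live has $x=0$. Consider the remaining columns of a row. Their total value is $0$ if the row is cut, and $1$ if it is removed in Step 2. The total is at most $1$ if the row is removed in Step 3 or survives. This proves the claims about $\boldsymbol x$.

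An uncut column is covered when it is removed. A surviving column has a live row, so the completion covers it.

Steps 2 and 3 add equal amounts to the two objectives. In the completion, compare with the value $1/2$ on all of $H$. Counting edges from both sides gives
$$\tfrac12(\#\text{rows}-\#\text{columns})=\tfrac14\sum_{\text{rows}}(2-\deg)-\tfrac14\sum_{\text{columns}}(2-\deg).$$
Each leaf column adds at most $1/2$ to this difference. Each row of degree at least three adds at most half its degree. This proves (2). □

## 3 Main Result

Fix $\Lambda\ge2$. Throughout, $\alpha,\beta\in[1/\Lambda,\Lambda]$ and $\rho\le1$. The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

**Theorem 1.** *Under these assumptions, the following hold for each fixed $d\ge C$ as $n\to\infty$.*

*(a) Every $d$-round LOCAL algorithm outputs a $(1+c\rho^{Cd}d^{-3})$-approximate primal solution with probability $o(1)$. The same holds for the dual.*

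*(b) There is a deterministic anonymous GNN of depth at most $d$, with an absolute constant number of features per node and edge, whose primal and dual outputs are always feasible. Both are $(1+C\rho^{cd}d^{-3})$-approximate with probability $1-o(1)$. The GNN depends only on $\alpha,\beta,d$ and $\Lambda$.*

For fixed $0<\eta<1$, let $d^*(\epsilon)$ be the least depth at which a GNN finds $(1+\epsilon)$-approximate primal and dual solutions on a $1-\eta$ fraction of the instances, for all large $n$.

**Corollary 1.** *Let $\Delta=\ln(1/\rho)\ge0$. For $\epsilon\le c$, with implied constants depending only on $\Lambda$,*
$$d^*(\epsilon)=\Theta\!\left(\Delta^{-1}\ln\big(1+\Delta\epsilon^{-1/3}\big)\right).$$
*At $\rho=1$ this is to be read as $d^*(\epsilon)=\Theta(\epsilon^{-1/3})$.*

*Proof.* Let $E(t)=\Delta/(e^{\Delta t}-1)$, or $E(t)=1/t$ if $\Delta=0$. Then $\rho^t/t\le E(t)\le\rho^{t/2}/t$. So the error in (a) is at least $E(Cd)^3$ and the error in (b) is at most $E(cd)^3$. Now invert the decreasing function $E$. □

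**Remark 1.** The slowdown is not confined to the curve. The depth is $\Theta(\epsilon^{-1/3})$ whenever $0\le1-\rho\le\epsilon^{1/3}$.

### 3.1 Notation and properties of average instances

**The Tree.** Let $T$ be the Galton–Watson tree in which a row has Poisson($\beta$) children and a column has Poisson($\lambda$) children. Nodes and directed edges may carry independent random marks. For a function $f$ on nodes given by an isomorphism-invariant rule, define its *density*
$$\langle f\rangle=\mathbb E f(\text{root column})+\alpha\,\mathbb Ef(\text{root row}).$$

We use two standard facts (Aldous & Steele, 2004; Aldous & Lyons, 2007).

- *Local convergence.* If $f$ is bounded and depends on a ball of fixed radius, then $n^{-1}\sum_zf(z)\to\langle f\rangle$ in probability on the random instance.
- *Mass transport.* Moving mass along edges by an invariant rule preserves density.

By the second fact, Lemma 1 holds on $T$ with densities in place of sums. We write $\mathrm{def}(H)$ for the density corresponding to the last sum in (2). Also, for bounded $\boldsymbol x,\boldsymbol y$,
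$$\langle\boldsymbol y\rangle-\langle\boldsymbol x\rangle=\langle\boldsymbol y\circ(\mathbf 1-\boldsymbol A\boldsymbol x)\rangle+\langle\boldsymbol x\circ(\boldsymbol A^T\boldsymbol y-\mathbf 1)\rangle,\tag{3}$$
where $\circ$ is the entrywise product.

**Bits.** An *arc* is a directed edge $e=(z\to z')$. Its *inputs* are the arcs $z''\to z$ with $z''\ne z'$. Its *branch* is the component of $z$ after the edge is deleted, with $z$ as generation $0$. A property of $e$ is *one-sided* if it depends only on the marked branch and the marks of $e$. The branches of the inputs of an arc form a Poisson process, as do those of the arcs entering the root.

Consider the equations
$$s(e)=\begin{cases}\max_{e'}s(e')&\text{if $e$ leaves a row},\\ 1-\max_{e'}s(e')&\text{if $e$ leaves a column},\end{cases}\tag{4}$$
where $s(e)\in\{0,1\}$, $e'$ ranges over the inputs of $e$, and $\max\emptyset=0$. A *1-input* is an input with bit $1$.

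Call a random bit *stationary* if its mean is $u/\beta$ on an arc entering a row and $v/\lambda$ on an arc entering a column. A *sample* $s_k$ is obtained by placing independent stationary bits on all arcs and applying (4) synchronously $k$ times. By (1), $s_k$ is stationary. We show below that (4) has a unique solution $s$, which is one-sided and stationary. The next definitions apply both to $s$ and to samples.

Arcs have four types, read modulo 4:

| Type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Enters a | row | column | row | column |
| Bit | 1 | 1 | 0 | 0 |

For a one-sided set $X$, the *intensity* $|X|_\tau$ is the expected number of type-$\tau$ arcs of $X$ entering a root of the appropriate side. Put $|X|=\max_\tau|X|_\tau\le\Lambda^2$.

Let $\Phi X$ consist of the arcs satisfying one of the following:

- there is a 1-input, and every 1-input lies in $X$;
- there is no 1-input, and some input lies in $X$.

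The operator $\Phi$ is monotone. Poisson thinning gives $|\Phi X|_{\tau+1}=\phi_\tau(|X|_\tau)$, where
$$\phi_\tau(a)=\begin{cases}\kappa_\tau(e^a-1),&\tau=1,2,\\ \kappa_\tau(1-e^{-a}),&\tau=3,4,\end{cases}\qquad\kappa_1=\kappa_3=\lambda e^{-u},\quad\kappa_2=\kappa_4=u.$$
Note that $\kappa_1\kappa_2=\rho$ and $c\le\kappa_\tau\le C$. Thinning also gives, for $\tau=1,2$,
$$\big|\{\text{arcs with exactly two 1-inputs, both in }X\}\big|_{\tau+1}=\tfrac12\kappa_\tau|X|_\tau^2.\tag{5}$$

**Lemma 2.** *For every $\tau$, the map $F=\phi_{\tau+3}\circ\phi_{\tau+2}\circ\phi_{\tau+1}\circ\phi_\tau$ satisfies $F(a)<\rho a$ for $a>0$.*

*Proof.* Put $o_1=o_2=-1/2$ and $o_3=o_4=1/2$. Then
$$\frac{\kappa_\tau}{\phi_\tau(a)}=\frac12\coth\frac a2+o_\tau>\frac1a+o_\tau.$$
Suppose $\kappa_1\kappa_2=1$. The first two maps then increase the reciprocal by more than $o_\tau+\kappa_\tau o_{\tau+1}$. The next two increase it by more than the negative of that number. Hence $F(a)<a$.

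In general, divide $\kappa_{\tau+1}=\kappa_{\tau+3}$ by $\rho$. The new composition $\bar F$ falls under the previous case, and $F\le\rho\bar F$. □

Lemma 2 implies $|\Phi^k(\text{all arcs})|\to0$. Apply this to samples, using the bits $s_0,s_1,\dots$ in the successive applications of $\Phi$. By induction, if $e\notin\Phi^k(\text{all arcs})$, then $s_k(e)$ is the same for every choice of initial bits. So almost surely each bit is determined by a finite part of its branch. This gives the unique solution $s$. From now on, bits and types refer to $s$.

The maps $\phi_\tau$ are Lipschitz on bounded intervals. Grouping steps in fours, Lemma 2 therefore gives
$$X_{k+1}\subseteq\Phi X_k\cup\Sigma_k\text{ and }|\Sigma_k|\le\sigma\text{ for all }k\quad\Longrightarrow\quad|X_k|\le C(\rho^{k/4}|X_0|+k\sigma).\tag{6}$$

At $\rho=1$ the quadratic terms of $F$ cancel. The next lemma shows that removing part of one of them produces decay at rate $1/k$.

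**Lemma 3.** *There is $C_0=C_0(\Lambda)\ge1$ with the following property. Let $B\ge1$ and $\tau^*\in\{1,2\}$. Suppose that for $0\le k<K$ and every $\tau$,*
$$|X_{k+1}|_{\tau+1}\le\phi_\tau(|X_k|_\tau)+\frac{B^2}{K^2}-\mathbf 1_{\tau=\tau^*}\frac{\kappa_\tau}4\Big(|X_k|_\tau-\frac B{k+1}\Big)_+^2 .$$
*Then $|X_k|\le C_0B/k$ for $1\le k\le K$.*

*Proof.* We may assume $B\le K$, since otherwise $C_0\ge\Lambda^2$ suffices. Follow one chain $a_k=|X_k|_{\tau_0+k}$. The right side of the hypothesis is increasing in $|X_k|_\tau$, so we may compose four consecutive bounds.

All arguments in this composition are bounded by $C$. Dropping the four terms $B^2/K^2$ thus changes the result by at most $CB^2/K^2$. On bounded intervals each $\phi_\tau'$ lies in $[c,C]$. So the argument at the step of type $\tau^*$ is at least $ca_k$, and a fraction $c$ of the subtracted term survives the later steps. By Lemma 2, for $1\le k\le K-4$,
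$$a_{k+4}\le a_k-c(a_k-CB/k)_+^2+CB^2/k^2.$$
Decrease $c$ so that the right side is increasing in $a_k$ on $[0,5\Lambda^2]$.

We prove $a_k\le C_0B/k$ by induction. It holds for $k\le4$ if $C_0\ge4\Lambda^2$. The step to $k+4$ is trivial if $C_0B/(k+4)\ge\Lambda^2$. Otherwise $C_0B/k\le5\Lambda^2$, and for large $C_0$,
$$a_{k+4}\le\frac{C_0B}k-\big(c(C_0-C)^2-C\big)\frac{B^2}{k^2}\le\frac{C_0B}k-\frac{4C_0B}{k^2}\le\frac{C_0B}{k+4}.\qquad\square$$

**Beliefs.** Let $\mu_k(e)$ be the probability that $s(e)=1$ given generations $0,\dots,k$ of its branch. Then $\mu_0$ is the stationary mean, and
$$\mu_{k+1}(e)=\begin{cases}1-\prod_{e'}(1-\mu_k(e'))&\text{if $e$ leaves a row},\\ \prod_{e'}(1-\mu_k(e'))&\text{if $e$ leaves a column}.\end{cases}\tag{7}$$
Given these generations, $s(e)$ and any number of independent samples $s_k(e)$ are i.i.d. Bernoulli($\mu_k(e)$).

Let $V_k^{\rm row}=\beta\,\mathbb E[\mu_k(1-\mu_k)]$ for an arc entering a row. Let $V_k^{\rm col}=\lambda\,\mathbb E[\mu_k(1-\mu_k)]$ for an arc entering a column.

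**Lemma 4.** *For both directions and all $k\ge1$,*
$$\frac{c\rho^{k/2}}k\le V_k\le\frac{C\rho^{k/4}}k,\qquad \mathbb E\big[\mu_k(1-\mu_k)^{1/4}\big]\le\frac{C\rho^{ck}}k.$$

*Proof.* For an arc leaving a row, the product in (7) has mean $e^{-u}$ and second moment $\exp(-u-V_k^{\rm row})$. Hence $V_{k+1}^{\rm col}=\phi_3(V_k^{\rm row})$, and likewise $V_{k+1}^{\rm row}=\phi_4(V_k^{\rm col})$. Since
$$\tfrac12\le\frac1{1-e^{-a}}-\frac1a\le1,$$
we get $c\le1/V_{k+2}-1/(\rho V_k)\le C$. Thus $1/V_k$ is within constant factors of $\sum_{0\le l\le k/2}\rho^{-l}$, which proves the first claim.

For the second, take independent samples $s_k^1,\dots,s_k^N$. Put
$$I_k(e)=\{l\le N:s_k^l(e)\ne s(e)\},\qquad X_k^N=\{e:I_k(e)\ne\emptyset\}.$$
A union bound gives $|X_k^N|\le CN\rho^{k/4}/k$. We now improve the dependence on $N$.

By (4), $X_{k+1}^N\subseteq\Phi X_k^N$. Suppose an arc has exactly two 1-inputs, and their sets $I_k$ are nonempty and disjoint. Then it lies in $\Phi X_k^N$ but not in $X_{k+1}^N$.

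Let $N=2M^2$. Given its size and the type of the arc, $I_k$ is a uniformly random subset of $[N]$. Two independent such sets of size at most $M$ are disjoint with probability at least $1-M^2/N=1/2$. A set of size above $M$ meets $[2M]$ with probability at least $1-(1-1/M)^M\ge1/2$. So the type-1 arcs whose set has size between $1$ and $M$ have intensity at least $|X_k^N|_1-2|X_k^{2M}|_1$. By (5),
$$|X_{k+1}^N|_2\le\phi_1(|X_k^N|_1)-\frac{\kappa_1}4\big(|X_k^N|_1-2|X_k^{2M}|_1\big)_+^2.$$

Suppose $|X_k^{2M}|\le B'/k$ for all $k\ge1$, where $B'\ge\Lambda^2$. Lemma 3 with $B=4B'$ then gives $|X_k^{2M^2}|\le4C_0B'/k$. Iterate along $N_t=2^{2^t+1}$, which satisfies $N_0=4$ and $N_{t+1}=N_t^2/2$. We obtain $|X_k^{N_t}|\le C^{t+1}/k$. By monotonicity in $N$,
$$|X_k^N|\le C(\log_2 2N)^C/k\le CN^{1/8}/k.$$

Take the geometric mean of this bound and the union bound, with weights $15/16$ and $1/16$. For types 1 and 2 this yields
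$$\mathbb E[\mu_k(1-\mu_k^N)]\le CN^{3/16}\rho^{k/64}/k.$$
Finally, $(1-\mu)^{1/4}\le C\sum_{N=1,2,4,\dots}N^{-1/4}(1-\mu^N)$, as the term with $1\le N(1-\mu)<2$ shows. Since $3/16<1/4$, summing over $N$ proves the claim. □

### 3.2 Leaf removal on average instances

To relate Algorithm 1 to the bits, we attach *signals* to its steps. Let the edge between row $i$ and column $j$ be live just before a step.

- Column $j$ signals $1$ to $i$ if it is one of the leaves that remove $i$ in Step 2.
- Row $i$ signals $1$ to $j$ if it is cut, or is removed in Step 2 by a leaf other than $j$.
- Column $j$ signals $0$ to $i$ if it is removed and $i$ stays live.
- Row $i$ signals $0$ to $j$ if it is removed in Step 3.

Within a step, signals are ordered as listed. A round thus has at most six stages. A signal is *wrong* if it differs from the bit of its arc. A node is *safe* if at least two arcs entering it have bit $1$.

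**Lemma 5.** *Let $e=(z\to z')$.*

*(a) Suppose $e$ carries a wrong signal, and let $W$ be the set of arcs that carried wrong signals at earlier stages. Then $e\in\Phi W$, or else $z$ is being cut and $e$ has no 1-input. In particular, if only safe nodes are cut, no signal is wrong.*

*(b) Suppose $e$ is live after round $k+1$ and $z$ is not held. Then every 1-input of $e$ is still live or has carried a wrong signal. Unless $z'$ is a held row, some input of $e$ was live after round $k$.*

*Proof.* If $z$ is not held, any neighbor removed while $z$ stays live signals $0$ to $z$.

(a) Suppose first that $z$ is a column signalling $1$ or a row signalling $0$. Then $z$ is a leaf that is not held, so all inputs of $e$ have signalled $0$. By (4), the signal on $e$ is wrong only if $e$ has a 1-input. In that case all its 1-inputs lie in $W$.

The other two signals are wrong only if $e$ has no 1-input. If $z$ is a row that is not being cut, another column has just signalled $1$ to it. If $z$ is a column that is not being cut, it is removed with a row other than $z'$. That row signals $1$ to $z$, because $z$ is not a leaf. Either way some input lies in $W$.

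Every arc leaving a safe node has a 1-input. The last claim of (a) therefore follows by induction on stages.

(b) The first claim follows from the opening observation. If no input was live after round $k$, then $z$ was a leaf. Step 2 or Step 3 would have removed it, unless $z'$ is a held row. □

Suppose a run has cut only safe nodes, and from some round on it neither cuts nor holds. By Lemma 5, $k$ rounds later all live arcs lie in $\Phi^k(\text{all arcs})$. So almost surely every node is eventually removed. By dominated convergence, $\mathrm{def}(H)\to0$.

Apply this to the run with no cuts, and call its final values $\boldsymbol x^*,\boldsymbol y^*$. By Lemma 1 they are feasible and have the same density, which we call $\mathrm{val}$. The completed solutions after $k$ rounds are local and feasible on every instance, and their densities tend to $\mathrm{val}$. Hence
$$\mathrm{opt}(\boldsymbol A)/n\to\mathrm{val}\quad\text{in probability}.\tag{8}$$
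We have $c\le\mathrm{val}\le1$, the lower bound coming from components that are single edges.

**Lemma 6.** *Complete a run on $T$ when no held node remains. Let $\xi$ be the density of cut nodes that are not safe. If the cut side is the columns, then $\langle\boldsymbol x\rangle\ge\mathrm{val}-\xi-\mathrm{def}(H)$. If it is the rows, then $\langle\boldsymbol y\rangle\le\mathrm{val}+\xi+\mathrm{def}(H)$.*

*Proof.* Consider the run with no cuts. A column with $x_j^*>0$ has received the signal $0$ from all but at most one neighbor. So has a row removed in Step 3. No signal is wrong, so $\boldsymbol x^*=0$ on safe columns and $\boldsymbol y^*=1$ on safe rows.

Let $S$ be the cut set of the given run. For column cuts, (3) applied to $(\boldsymbol x^*,\boldsymbol y)$ gives
$$\langle\boldsymbol y\rangle-\mathrm{val}\ge-\langle\boldsymbol x^*\circ\mathbf 1_S\rangle\ge-\xi.$$
For row cuts, (3) applied to $(\boldsymbol x,\boldsymbol y^*)$ gives
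$$\mathrm{val}-\langle\boldsymbol x\rangle\ge\langle\boldsymbol y^*\circ\mathbf 1_S\rangle\ge\langle\mathbf 1_S\rangle-\xi.$$
Combine each inequality with (2). □

### 3.3 The lower bound

An *$r$-local rule* assigns to each node of one side a value in $[0,1]$ that depends only on its unlabelled ball of radius $r$. Appendix A deduces Theorem 1(a) from the following statement.

**Lemma 7.** *Let $r\ge1$. An $r$-local primal rule that is almost surely feasible on $T$ has $\langle\hat{\boldsymbol x}\rangle\le\mathrm{val}-c\rho^{3r/2}r^{-3}$. Such a dual rule has $\langle\hat{\boldsymbol y}\rangle\ge\mathrm{val}+c\rho^{3r/2}r^{-3}$.*

*Proof.* Take the rows as the cut side for a primal rule, and the columns for a dual rule. Let $V$ be $V_r$ for arcs entering that side. Draw one sample $s_r$, and call $e$ *unstable* if $s_r(e)\ne s(e)$. For each bit value, the unstable arcs entering the cut side have intensity $V$. Also flag each node independently with probability $\theta$, a small constant fixed below.

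*The held nodes.* Hold every flagged node of the cut side that has degree three in $T$ and whose entering arcs are all unstable, with bits $1,1,0$ in some order. The neighbor sending $0$ is its *partner*. Held nodes are safe, and their density is
$$\delta=\tfrac12\pi\theta V^3,$$
where $\pi=\alpha e^{-\beta}$ for rows and $\pi=e^{-\lambda}$ for columns.

Condition on the ball of radius $r+1$ around a node of degree three. The pairs $(s,s_r)$ on its entering arcs are independent, and each is as likely to be $(1,0)$ as $(0,1)$. Hence, given this ball and given that the node is held, *its partner is uniform among its three neighbors*. The ball determines the rule's values at all three.

*The certificate.* In round 1, cut all safe nodes of the cut side that are not held. In round $K+1$, cut the held nodes, and then continue forever. We choose $K$ below. No signal is wrong. Let $\boldsymbol x,\boldsymbol y$ be the final values. By Lemmas 1 and 6, in the limit:

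- for row cuts, $\boldsymbol y$ is feasible and $\langle\boldsymbol y\rangle\le\mathrm{val}$;
- for column cuts, $\boldsymbol x$ is feasible and $\langle\boldsymbol x\rangle\ge\mathrm{val}$.

*Most partners are removed first.* Among the arcs leaving the cut side, let $G$ contain those with exactly two 1-inputs. Let $\Sigma$ contain those that leave a flagged node and have exactly two inputs, both unstable. Then $|\Sigma|\le C_1\theta V^2$ for a constant $C_1$. Define the one-sided sets
$$U_0=\text{all arcs},\qquad U_{k+1}=(\Phi U_k\setminus G)\cup\Sigma.$$

We claim that for $k\le K$, every arc live after round $k$ lies in $U_k$, except possibly arcs of bit $1$ entering a held row. Let $e=(z\to z')$ be live after round $k+1$ and not exceptional. If $z$ is held, then $e\in\Sigma$. Otherwise $e\notin G$, since $z$ would have been cut in round 1. Moreover no input of $e$ is exceptional. If $z'$ is a held row, then $e$ has bit $0$ and so has a 1-input. In every case Lemma 5(b) and induction give $e\in\Phi U_k$. This proves the claim.

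Take $K=\lfloor(C_1\theta V^2)^{-1/2}\rfloor$, which is at least $1$ for small $\theta$. By (5), Lemma 3 applies with $B=1$, with $\tau^*=1$ for row cuts and $\tau^*=2$ for column cuts. It gives $|U_K|\le C\sqrt\theta\,V$. Fix $\theta=\theta(\Lambda)$ so that $|U_K|\le V/6$.

Call a held node *good* if the arc from its partner is not in $U_K$. The other held nodes have density at most $\frac12\pi\theta V^2|U_K|\le\delta/6$. The partner of a good node is removed by round $K$ and sends it a signal. That signal is $0$, since none is wrong.

*The primal loss.* The partner $j$ of a good row was removed together with a row that is not held and has $y=1$. Held rows also end with $y=1$. So $(\boldsymbol A^T\boldsymbol y)_j-1$ is at least the number of good rows whose partner is $j$.

Apply (3) to $(\hat{\boldsymbol x},\boldsymbol y)$. All terms are nonnegative, and each good row $i$ with partner $j$ contributes at least
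$$\ell=1-(\boldsymbol A\hat{\boldsymbol x})_i+\hat x_j\in[0,1].$$
The average of $\ell$ over the three possible partners is $1-\frac23(\boldsymbol A\hat{\boldsymbol x})_i\ge\frac13$.

*The dual loss.* The partner $i$ of a good column $j$ was removed in Step 3, when $j$ was its only live column. So $i$ is the partner of no other held column. Its other columns have $x=0$, and so does the cut column $j$. Thus $(\boldsymbol A\boldsymbol x)_i=0$.

Apply (3) to $(\boldsymbol x,\hat{\boldsymbol y})$. Each good column contributes at least $\ell=\hat y_i\in[0,1]$. By feasibility, the average of $\ell$ over the three possible partners is at least $\frac13$.

In both cases the partner is uniform, so $\ell$ has density at least $\delta/3$ over all held nodes. Discarding those that are not good leaves at least $\delta/6\ge cV^3$. Lemma 4 finishes the proof. □

### 3.4 Construction of the GNN

By Lemma 6, cutting safe nodes costs nothing, and by Lemma 3 it speeds up leaf removal. A local algorithm can only estimate which nodes are safe. Early rounds have many candidates, so they must demand more confidence than late ones.

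> **Algorithm 2: Leaf removal guided by beliefs**
>
> *Parameters:* a power of two $K\ge4$; a large integer $L=L(\Lambda)$; a stopping round $R\in(2K,3K]$ for each cut side.
>
> 1. Compute $\mu=\mu_{LK}$ on all arcs by (7).
> 2. For $t\in P=\{1,2,4,\dots,K\}$, let $Q_t=\{e:1-\mu(e)\le\frac12(t/K)^4\}$.
> 3. For each cut side, run Algorithm 1 for $R$ rounds and complete it. Cuts occur only in rounds $t+1$ with $t\in P$. In such a round, a node of the cut side is cut if it has degree at least three and two of its live entering arcs lie in $Q_t$.
> 4. Return $\boldsymbol x$ from the run with column cuts and $\boldsymbol y$ from the run with row cuts.

No node is held here. By Lemma 1, both outputs are feasible on every instance. Appendix B unrolls the algorithm into a GNN of depth $O(LK)$.

### 3.5 Correctness

Fix a cut side. Let $\tau^*=1$ for rows and $\tau^*=2$ for columns. Let $Y$ be $\Lambda^2$ times the larger value of $\mathbb E[\mu(1-\mu)^{1/4}]$ over the two directions. By Lemma 4,
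$$Y\le C\rho^{cK}/(LK).$$
The constants below do not depend on $L$ until $L$ is fixed. Since $\mu$ is the conditional probability of bit $1$, the definition of $Q_t$ gives
$$|\{e\notin Q_t:s(e)=1\}|\le2(K/t)Y,\qquad|\{e\in Q_t:s(e)=0\}|\le2(t/K)^3Y.\tag{9}$$
The second bound uses $\mu\ge1/2$ on $Q_t$.

Whether an arc is live depends on both sides of its edge, so we dominate the run by one-sided sets. Put $U_0=\text{all arcs}$ and define the following recursively.

- $\Sigma_k$ contains the arcs that, for some $t\in P$ with $t\le k$, have one input in $Q_t$ with bit $0$ and another input in $U_t$.
- $W_k$ is obtained from $\emptyset$ by $6(k+1)$ applications of $X\mapsto\Phi X\cup\Sigma_k$.
- $G_0=\emptyset$. For $k\ge1$, $G_k$ contains the arcs leaving the cut side that have exactly two 1-inputs, both in $Q_{t(k)}\setminus W_k$. Here $t(k)$ is the largest element of $P$ not exceeding $k$.
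- $U_{k+1}=(\Phi U_k\setminus G_k)\cup\Sigma_k$.

**Claim 1.** *$U_k$ contains every arc that is live after round $k$ or has carried a wrong signal by then.*

*Proof.* Assume this up to $k$. An arc that signals in round $k+1$ was live after round $k$. So all arcs with a wrong signal in rounds up to $k+1$ lie in $U_k$.

Suppose a cut in round $t+1\le k+1$ sends a signal along an arc $e$ that leaves the cut node and has no 1-input. By the cutting rule, $e$ had a live input in $Q_t$ and another live input. The first has bit $0$ and the second lies in $U_t$. So $e\in\Sigma_k$. By Lemma 5(a) and induction on stages, all arcs with a wrong signal up to round $k+1$ also lie in $W_k$.

Let $e\notin\Sigma_k$ be such an arc. Lemma 5(a) gives $e\in\Phi U_k$ and puts all 1-inputs of $e$ in $W_k$. Hence $e\notin G_k$, and $e\in U_{k+1}$.

Now let $e=(z\to z')$ be live after round $k+1$. Lemma 5(b) gives $e\in\Phi U_k$. Suppose $e\in G_k$. Its two 1-inputs have carried no wrong signal, so they are live. Then $z$ met the cutting rule in round $t(k)+1$, a contradiction. □

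**Claim 2.** *For large $L$, we have $|U_k|\le C/k$ for $1\le k\le K$, and $|U_{2K}|\le C\rho^{cK}/K$.*

*Proof.* Put $M=C_0\Lambda^2$. Let $k<K$, and assume $|U_t|\le M/t$ for $1\le t\le k$. Counting pairs of inputs and using (9),
$$|\Sigma_k|\le C\sum_{t\in P}(t/K)^3\,Y\,\frac Mt\le\frac{CY}K.\tag{10}$$
By (6), $|W_k|\le CY$. Since $KY\le C/L$, we can fix $L=L(\Lambda)$ so that
$$|\Sigma_k|\le\frac1{K^2},\qquad\frac{4KY}{k+1}+|W_k|\le\frac1{k+1}.$$

For $k\ge1$ we have $t(k)\ge(k+1)/2$. So (9) gives
$$|(U_k\cap Q_{t(k)})\setminus W_k|_{\tau^*}\ge|U_k|_{\tau^*}-\frac1{k+1}.$$
By (5), removing $G_k$ lowers $|\Phi U_k|_{\tau^*+1}$ by at least
$$\frac{\kappa_{\tau^*}}2\Big(|U_k|_{\tau^*}-\frac1{k+1}\Big)_+^2.$$
The same estimates hold at the earlier steps. Lemma 3 therefore applies with horizon $k+1$ and $B=\Lambda^2$; with this $B$, no decrease is required at step $0$. It gives $|U_{k+1}|\le M/(k+1)$, which closes the induction.

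Now (10) holds for all $k$. Apply (6) from $K$ to $2K$ to get
$$|U_{2K}|\le C(\rho^{K/4}/K+Y)\le C\rho^{cK}/K.\qquad\square$$

It remains to bound the two error terms of Lemma 6.

*Unsafe cuts.* An unsafe node cut in round $t+1$ has an entering arc in $Q_t$ with bit $0$. It also has two other entering arcs in $U_t$. By (9) and Claim 2,
$$\xi\le C\sum_{t\in P}(t/K)^3\,Y\,t^{-2}\le CY/K^2\le C\rho^{cK}K^{-3}.$$

*The surviving graph.* Put $w=|U_{2K}|$. The number of arcs of $U_{2K}$ entering the root is Poisson with mean at most $2w$. By Claim 1, from the end of round $2K$ on, nodes of degree at least three contribute at most $Cw^3$ to $\mathrm{def}(H)$. Nodes of degree at least two have density at most $Cw^2$.

A node of degree at most one at the end of a round is removed in the next round. So the nodes live after round $2K+1$ have density at most $Cw^2$, and each of them ends at most one round with degree at most one. By averaging, there is a deterministic $R\in(2K,3K]$ after which such nodes have density at most $Cw^2/K$. For this $R$,
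$$\mathrm{def}(H)\le C(w^3+w^2/K)\le C\rho^{cK}K^{-3}.$$

By Lemma 6, both outputs have density within $C\rho^{cK}K^{-3}$ of $\mathrm{val}$. Choose the largest power of two $K$ for which the depth is at most $d$, so that $K\ge cd$. Local convergence, (8) and $\mathrm{val}\ge c$ give Theorem 1(b). □

## 4 Conclusion

For uniformly random sparse binary LPs with $\rho\le1$, we determined the GNN depth needed for accuracy $\epsilon$ up to a constant factor. It passes from $\log(1/\epsilon)$ to $\epsilon^{-1/3}$ as $\rho$ approaches $1$. So the exponent $2$ in the average-case theorem of Anonymous (n.d.) cannot be lowered below $1/3$, and it can be lowered to $1/3$ throughout $\rho\le1$.

We prove nothing for $\rho>1$, which includes their example $\alpha=1$, $\beta=20$. It would be interesting to know whether depth $O(\epsilon^{-1/3})$ suffices there as well.

## References

D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 15, 2005.

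D. Aldous and R. Lyons. Processes on unimodular random networks. *Electronic Journal of Probability*, 12, 2007.

D. Aldous and J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*. Springer, 2004.

Anonymous. Towards explaining the power of constant depth graph neural networks for structured linear programming. Manuscript under double-blind review, n.d.

A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

Y. Bartal, J. W. Byers, and D. Raz. Global optimization using local information with applications to flow control. In *FOCS*, 1997.

Z. Chen, J. Liu, X. Wang, and W. Yin. On representing linear programs by graph neural networks. In *ICLR*, 2023.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

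Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? arXiv:1610.05350, 2016.

D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. arXiv:1304.1831, 2013.

A. E. Holroyd and J. B. Martin. Galton–Watson games. arXiv:1904.04150, 2019.

R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *FOCS*, 1981.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *SODA*, 2006.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 63(2), 2016.

Q. Li, M. Ouyang, and Y. Wang. A simple distributed algorithm for sparse fractional covering and packing problems. arXiv:2409.16168, 2024.

C. Lucibello and F. Ricci-Tersenghi. The statistical mechanics of random set packing and a generalization of the Karp–Sipser algorithm. arXiv:1311.3254, 2013.

J. B. Martin and R. Stasiński. Minimax functions on Galton–Watson trees. arXiv:1806.07838, 2018.

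A. Montanari, F. Ricci-Tersenghi, and G. Semerjian. Solving constraint satisfaction problems through belief propagation-guided decimation. In *Allerton*, 2007.

C. Qian, D. Chételat, and C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. In *AISTATS*, 2024.

S. Takabe and K. Hukushima. Statistical-mechanical analysis of linear programming relaxation for combinatorial optimization problems. arXiv:1601.04273, 2016.

## A Proof of Theorem 1(a)

Suppose a $d$-round algorithm is $(1+\epsilon)$-approximate with probability at least some $p>0$, for infinitely many $n$. For each such $n$, fix its random bits so that this remains true.

*Making it always feasible.* Clip the outputs to $[0,1]$. In the primal case, reset to $0$ every column of a violated row. In the dual case, reset to $1$ every row of an uncovered column. A feasible output does not get worse. Each output now depends on the labelled ball of radius $r=d+3$.

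*Concentration.* Take two distinct roots and two vertex-disjoint labelled trees of bounded size. The probability that both occur as the balls around these roots is $1+o(1)$ times the product of their probabilities. Such pairs carry all but an arbitrarily small part of both the joint law and the product law. So the two labelled balls are asymptotically independent in total variation, uniformly in the roots by symmetry.

The objective divided by $n$ therefore has variance $o(1)$. By (8) and the success probability $p$, its mean is within $\epsilon\,\mathrm{val}+o(1)$ of $\mathrm{val}$.

*Removing identifiers.* Average the output over all relabellings of rows and columns. This preserves feasibility and the mean, and gives an $r$-local rule for each $n$. Pass to a subsequence along which these rules converge on every finite rooted tree.

Every finite tree of radius at most $r+1$ occurs as a ball in some instance for large $n$. So the limit rule is almost surely feasible on $T$. By local convergence, its density is within $\epsilon\,\mathrm{val}\le\epsilon$ of $\mathrm{val}$. Lemma 7 now gives $\epsilon\ge c\rho^{3r/2}r^{-3}$, which proves Theorem 1(a). □

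## B Graph neural network design by unrolling Algorithm 2

Each edge stores the beliefs of its two arcs. Each node stores its side, a fixed number of temporary values, and a live flag and an LP value for each of the two runs. All aggregations are sums. The updates use arithmetic, thresholds, logarithms and exponentials.

- **Beliefs.** A node counts its entering arcs with $\mu=1$ and sums $\ln(1-\mu)$ over the others. Each edge subtracts its own contribution. The product in (7) is $0$ if the remaining count is positive, and is the exponential of the remaining sum otherwise.
- **Cuts.** A node counts its live neighbors and its live entering arcs in $Q_t$, and compares the counts with $3$ and $2$. Cut rows pass a removal flag to their columns.
- **Steps 2 and 3.** A node counts its neighboring leaves. If the step applies, it passes the share $1/h$ to them and a removal flag to its neighbors.
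- **Completion.** A column counts its live rows of degree at least three, and a row counts its leaf columns.

Each item takes a constant number of layers. There are $LK$ belief updates and at most $3K$ rounds, so the depth is $O(LK)$. The network uses no identifiers or randomness, and none of its parameters depends on $n$.
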